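# Distributed least squares with an unknown design covariance: two rounds per Newton step are necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Newton-type methods avoid transmitting Hessian matrices by spending two rounds on each step, one to collect gradients and one to apply the local inverse Hessians. This paper proves that the second round cannot be saved. Consider $m$ machines, each holding $n$ observations from a Gaussian linear model in dimension $p$ with an unknown design covariance, where $p/n\to\gamma\in(0,1/2]$. Over all $R$-round protocols with messages of $o(p^2)$ bits, the minimax prediction risk exceeds the risk of pooled least squares by $(\gamma^2/m)^{\lceil R/2\rceil}$, up to an absolute constant factor per round. A Newton iteration sending one vector per machine per round attains this rate. With a known covariance, an excess of order $\gamma(\gamma/m)^R$ is attainable, so not knowing the covariance essentially doubles the number of rounds when $m$ is large. The lower bound places no restriction on the form of the messages, and it already holds for covariance matrices with condition number two.

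## 1 Introduction

When a regression sample is spread over many machines, the pooled least squares estimator can be computed in one round by transmitting all local Gram matrices. In high dimensions this is too expensive, and practical methods exchange vectors instead. The number of rounds then becomes the main cost, since every round requires the machines to synchronize.

If the design covariance is known, the central processor can use it to precondition the averaged gradient, and each step takes one round. If it is unknown, information about the curvature is available only on the machines. The averaged gradient is then sent back to them for preconditioning, which takes a second round. One may hope to avoid this round by secant updates, pipelining, or compressed Hessians. We show that no such scheme improves the rate.

### 1.1 Problem formulation

Machine $j\in\{1,\dots,m\}$ holds $X_j\in\mathbb R^{n\times p}$ and

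$$y_j=X_j\theta^*+\xi_j .$$

The rows of $X_j$ are $N(0,\Sigma^*)$, the noise is $\xi_j\sim N(0,I_n)$, and all rows and noise vectors are independent. Both parameters are unknown and range over

$$\mathcal P=\{(\theta^*,\Sigma^*):\ \|\theta^*\|\le p,\ \ p^{-1}I_p\preceq\Sigma^*\preceq pI_p\}.$$

Put $N=mn$. The pooled least squares estimator $\hat\theta_{ols}$ has prediction risk $\mathbb E\|\hat\theta_{ols}-\theta^*\|_{\Sigma^*}^2=p/(N-p-1)$.

In each of $R$ rounds, the machines simultaneously send messages of $B$ bits. The message $M_{j,r}$ of machine $j$ in round $r$ is any measurable function of its data, all messages of earlier rounds, and public or private randomness. Write $\Pi_r$ for the transcript of the first $r$ rounds. The central processor holds no data, relays all messages for free, and computes an estimator $\tilde\theta$ from $\Pi_R$ and the public randomness. The minimax excess risk is

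$$\Delta_R=\inf_{\text{protocols}}\ \sup_{\mathcal P}\ \mathbb E\|\tilde\theta-\theta^*\|_{\Sigma^*}^2-\frac{p}{N-p-1}.$$

Many methods give upper bounds. Averaging the local estimators takes one round, but loses efficiency when $p/n$ does not vanish (Rosenblatt and Nadler, 2016; Dobriban and Sheng, 2021). Huang and Huo (2019) add one round in which Hessians are transmitted. DANE (Shamir et al., 2014) and GIANT (Wang et al., 2018) transmit only vectors and use two rounds per step. The quasi-Newton estimators of Wu et al. (2023) and Wang et al. (2024) apply such two-round steps to an aggregate of the local estimators.

Existing lower bounds do not determine how many rounds are needed. Those of Zhang et al. (2013) and Braverman et al. (2016) concern total communication and reduce to the centralized rate once every machine can send a vector. The closest work is Arjevani and Shamir (2015). They prove multi-round bounds under a structural assumption on the algorithm, and a one-round bound for arbitrary subquadratic messages. They ask for multi-round bounds without structural assumptions, and they point out that their constructions do not apply to randomly partitioned data.

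Related results include lower bounds for first-order methods (Celentano et al., 2020) and for one-pass regression with subquadratic memory (Sharan et al., 2019; OpenAI, 2026). These treat an isotropic design. Dagan and Feldman (2020) and Acharya et al. (2022) separate interactive from non-interactive protocols in other learning problems.

### 1.2 Contributions

(1) We determine the minimax excess risk for every number of rounds. There are absolute constants $c,C>0$ such that, for all fixed $m\ge2$, $\gamma\in(0,1/2]$ and $R\ge1$, and for $p\log p\ll B\ll p^2$,

$$\Big(\frac{c\gamma^2}{m}\Big)^{\lceil R/2\rceil}\le\liminf_{p\to\infty}\Delta_R\le\limsup_{p\to\infty}\Delta_R\le\Big(\frac{C\gamma^2}{m}\Big)^{\lceil R/2\rceil}.$$

The lower bound holds for arbitrary protocols and for identically distributed data.

(2) We identify the cost of not knowing the covariance. For fixed $\gamma$ and large $m$, an excess of order $m^{-k}$ requires exactly $2k-1$ rounds, while $k$ rounds suffice when $\Sigma^*$ is known. In particular, the relative efficiency can tend to one as $m$ grows with three rounds, but not with two.

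(3) We give a lower bound technique for strongly dependent inputs. A hard prior must hide $\Sigma^*$, which has order $p^2$ parameters and is partly known to every machine. Conditioning on $\Sigma^*$ would make the designs independent, but it would also make the lower bound false. We instead integrate by parts along rotations of the local samples. This yields an explicit test vector that is correlated with $\hat\theta_{ols}$ and asymptotically uncorrelated with the output of every $R$-round protocol.

### 1.3 Organization

Section 2 fixes the notation and recalls facts about random matrices. Section 3 gives the upper bounds. Section 4 constructs the test vector and states the lower bounds. Section 5 discusses limitations, and Section 6 lists the assumptions. The proofs follow in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Notations

(1) The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We write $\|x\|_\Sigma^2=x^\top\Sigma x$ and $\tau(K)=p^{-1}\operatorname{tr}K$.

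(2) Let $[m]=\{1,\dots,m\}$ and $[m]_0=\{0,\dots,m\}$. The standard basis of $\mathbb R^p$ is $e_1,\dots,e_p$, and $A^{ab}=e_ae_b^\top-e_be_a^\top$.

(3) For a random vector $v$, put $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. A random scalar, vector or matrix $x$ is $O_L(a_p)$ if $\limsup_p\mathbb E(\|x\|/a_p)^q<\infty$ for every $q\geq1$. It is $o_L(1)$ if $\mathbb E\|x\|^q\to0$ for every $q\ge1$. A quantity that is $O_L(1)$ and tends to zero in probability is $o_L(1)$.

(4) Limits are taken as $p\to\infty$. Constants hidden in asymptotic notation may depend on all fixed parameters. The constants $c,C,C_0$ are absolute, and $C$ may change between lines.

### 2.2 A brief review of random matrix facts

**Lemma 2.1.** Let $W_1,\dots,W_m$ be independent copies of $G^\top G/n$, where $G$ is an $n\times p$ standard Gaussian matrix and $p/n\to\gamma\in(0,1)$. Let $\bar W$ be their average.

(i) (Davidson and Szarek, 2001; Halko et al., 2011; Marchenko and Pastur, 1967.) With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt p+t$ of $\sqrt n$. Both $W_j$ and $W_j^{-1}$ are $O_L(1)$, and $\mathbb EW_j^{-1}=n(n-p-1)^{-1}I_p$. In probability, $\tau(W_j)\to1$ and $\tau(W_j^{-1})\to(1-\gamma)^{-1}$. The same statements hold for $\bar W$, with $(N,\gamma/m)$ in place of $(n,\gamma)$.

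(ii) (Olkin and Rubin, 1964; Wachter, 1980.) The matrix $Y_j=m^{-1}\bar W^{-1/2}W_j\bar W^{-1/2}$ is independent of $\bar W$, and in probability

$$\tau(Y_j-Y_j^2)\to m^{-1}(1-1/m)(1-\gamma/m).$$

(iii) (Concentration of Haar measure; see Meckes, 2019.) Let $O$ be a Haar orthogonal matrix, and let $K,L$ be deterministic. Then $\tau(LOKO^\top)$ has mean $\tau(L)\tau(K)$ and variance at most $C\|L\|^2\|K\|^2/p$. For a unit vector $x$, the variable $x^\top OKO^\top x-\tau(K)$ is sub-Gaussian with variance proxy $C\|K\|^2/p$.

## 3 Distributed Newton estimation

Let $F_j(\theta)=\|y_j-X_j\theta\|^2/(2n)$ and $F=m^{-1}\sum_jF_j$. The following algorithm uses the step of Shamir et al. (2014) and Wang et al. (2018), rescaled to remove the bias of an inverse Wishart matrix.

**Algorithm 1** ($2k-1$ rounds).

1. Machine $j$ sends its local least squares estimator. Their average is $\hat\theta_{(1)}$.
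2. For $t=1,\dots,k-1$:
   - (Gradient round.) Machine $j$ sends $\nabla F_j(\hat\theta_{(t)})$.
   - (Preconditioning round.) Machine $j$ sends $h_j=(\nabla^2F_j)^{-1}\nabla F(\hat\theta_{(t)})$.
   - Set $\hat\theta_{(t+1)}=\hat\theta_{(t)}-(1-p/n)\,m^{-1}\sum_jh_j$.
3. Output $\hat\theta_{(k)}$.

**Theorem 3.1.** Suppose Assumptions 6.1–6.3 hold.

(i) Algorithm 1 with $k=\lceil R/2\rceil$, with each message rounded to $O(p\log p)$ bits, gives

$$\limsup\Delta_R\le(C\gamma^2/m)^{\lceil R/2\rceil}.$$

(ii) If the protocol may depend on $\Sigma^*$, then a limiting excess risk of at most $(2\gamma^2/m)(9\gamma/m)^{R-1}$ is attainable in $R$ rounds, uniformly over $\mathcal P$.

**Remark 3.1.** Part (ii) gains a factor $1/m$ in every round, and part (i) gains it in every second round. The next section shows that this difference is unavoidable.

## 4 A lower bound for all protocols

### 4.1 The construction of a test vector

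#### 4.1.1 A prior and a latent sample

Let $J_0$ be a diagonal matrix with entries $\pm1$, first entry $1$, and trace $0$ or $1$. Draw $U$ from the Haar measure on $SO(p)$, and set

$$J=UJ_0U^\top,\qquad \Sigma^*=(3I_p+J)/2,\qquad\theta^*=Ue_1. \tag{4.1}$$

The eigenvalues of $\Sigma^*$ are $1$ and $2$.

Messages need not be differentiable in the data, so we represent the data as a noisy version of a latent sample. Fix $s\in(0,1/4]$, and define

$$\Sigma=\Sigma^*-sI_p,\qquad\theta=\frac{2}{2-s}\theta^*,\qquad\sigma^2=1-\frac{2s}{2-s}.$$

Given $U$, let $Z_j$ have independent $N(0,\Sigma)$ rows and let $y_j\mid Z_j\sim N(Z_j\theta,\sigma^2I_n)$, independently over $j$. Put

$$X_j=Z_j+\sqrt s\,G_j,$$

where the $G_j$ are independent standard Gaussian matrices. We have $\Sigma\theta=\Sigma^*\theta^*$ and $\theta^\top\Sigma\theta+\sigma^2=3=\theta^{*\top}\Sigma^*\theta^*+1$. Hence $(X_j,y_j)$ follows exactly the model of Section 1.1.

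Write $\omega=(U,Z_1,y_1,\dots,Z_m,y_m)$, and let

$$H_j=Z_j^\top Z_j/n,\qquad g_j=Z_j^\top y_j/n,\qquad q_j=g_j-H_j\theta,\qquad\vartheta=\bar H^{-1}\bar g,$$

where bars denote averages over $j$. Thus $\vartheta$ is the least squares estimator of the latent sample.

#### 4.1.2 Rotation operators

Let $A$ be skew-symmetric. For $j\in[m]$, let $\partial_j^A$ be the derivative at $t=0$ along $Z_j\mapsto Z_je^{-tA}$, with the other components of $\omega$ fixed. Let $\partial_0^A$ be the derivative along $U\mapsto e^{tA}U$. Then

$$\partial_j^AH_j=AH_j-H_jA,\quad\partial_j^Ag_j=Ag_j,\quad\partial_0^AJ=AJ-JA,\quad\partial_0^A\theta=A\theta. \tag{4.2}$$

We abbreviate $\partial_j^{A^{ab}}$ to $\partial_j^{ab}$. Define the score matrices

$$S_j=\frac np\Big\{\Sigma^{-1}H_j-H_j\Sigma^{-1}+\sigma^{-2}(q_j\theta^\top-\theta q_j^\top)\Big\}\quad(j\in[m]),\qquad S_0=-\sum_{j=1}^mS_j.$$

For $j\in[m]_0$ and vector-valued functions $v,w$ of $\omega$, put

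$$(D_jw)_b=\frac1p\sum_{a,c}J_{ac}\,\partial_j^{ab}w_c,\qquad(D_j^*v)_c=(JS_jv)_c-\frac1p\sum_{a,b}\partial_j^{ab}(J_{ac}v_b).$$

For $\mathcal S\subset[m]_0$, the symbols $\partial_{\mathcal S}$, $D_{\mathcal S}$ and $D^*_{\mathcal S}$ denote sums over $j\in\mathcal S$.

A *word* is a possibly empty product of the matrices $J,H_1,\dots,H_m$ and $xx'^\top$, where $x,x'\in\{\theta,g_1,\dots,g_m\}$. A *polynomial matrix* is a finite sum of words, each multiplied by a bounded deterministic coefficient and by normalized traces of words. A *polynomial vector* is a finite sum of polynomial matrices applied to $\theta,g_1,\dots,g_m$. The sizes of these expressions do not depend on $p$, so they are all $O_L(1)$. Since $\Sigma^{-1}$ is affine in $J$, each $S_j$ is a polynomial matrix.

**Lemma 4.1.**

(i) For $j\in[m]_0$,

$$\mathbb E[\partial_j^{ab}f]=p\,\mathbb E[(S_j)_{ab}f],\qquad\mathbb E\langle w,D_j^*v\rangle=\mathbb E\langle D_jw,v\rangle,$$

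provided the functions are continuously differentiable along the rotations and all terms are integrable.

(ii) If $v$ is a polynomial vector and $j\in[m]$, then $D_j^*v$ is a polynomial vector.

(iii) If $v$ is a polynomial vector, then $D^*_{[m]_0}v=O_L(1/p)$.

#### 4.1.3 Properties of the test vector

Define

$$T=\sum_{j=1}^m(D_j^*)^2,\qquad v_k=T^k\theta .$$

Fix a sequence of deterministic protocols. The *view* of machine $i$ in round $r$ is $\mathcal V_{i,r}=(Z_i,y_i,\Pi_{r-1},M_{i,r})$. A random $p\times p$ matrix $P$ is *thin* if $P=O_L(1)$ and $\|P\|_F/\sqrt p=o_L(1)$. For example, a projection of rank $o(p)$ is thin.

A polynomial vector $v$ is *hidden in round $r$* if $\|Pv\|_{L^2}\to0$ for every $i\in[m]$ and every thin $P$ that is a function of $\mathcal V_{i,r}$. By convention, every polynomial vector is hidden in round $0$. The next three lemmas hold under Assumptions 6.1–6.3.

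**Lemma 4.2.**

(i) If $v$ is hidden in round $r<R$, then $D_j^*v$ is hidden in round $r+1$ for every $j\in[m]$.

(ii) If $v$ is hidden in round $R$, then $\mathbb E\langle\tilde\theta,v\rangle\to0$ for every function $\tilde\theta$ of $\Pi_R$ that is bounded in $L^2$.

**Lemma 4.3.** For every polynomial vector $v$,

$$\|Tv\|_{L^2}\le C_0\frac{\sqrt m}{\gamma}\|v\|_{L^2}+o(1).$$

**Lemma 4.4.** For every polynomial vector $v$,

$$\mathbb E\langle\vartheta,Tv\rangle=\mu\,\mathbb E\langle\vartheta,v\rangle+o(1),\qquad\mu=-\frac{1-1/m}{4(2-s)(1-s)}.$$

In particular, $|\mu|\ge1/16$.

**Remark 4.1.** An example explains Lemma 4.2. To leading order, $D_j$ maps a first-round message $f(H_j)g_j$ to $\tau(J)f(H_j)g_j$, which is negligible. If $x$ is a first-round message of another machine, $D_j$ maps the second-round message $f(H_j)x$ to a scalar multiple of $x$. So $D_j$ removes one round, and $D_j^2$ removes two. On the other hand, $D_j^2\vartheta\approx(\mu/m)\vartheta$. The factor $1/m$ appears only once for these two rounds.

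### 4.2 The minimax risk

The first theorem concerns the computation of the pooled estimator.

**Theorem 4.1.** Suppose Assumptions 6.1–6.3 hold, and draw $(\theta^*,\Sigma^*)$ from (4.1). Every sequence of possibly randomized $R$-round protocols satisfies

$$\liminf\ \mathbb E\|\tilde\theta-\hat\theta_{ols}\|^2\ge(c\gamma^2/m)^{\lceil R/2\rceil}.$$

A random translation of $\theta^*$ converts this error into statistical risk.

**Theorem 4.2.** Under Assumptions 6.1–6.3,

$$(c\gamma^2/m)^{\lceil R/2\rceil}\le\liminf\Delta_R\le\limsup\Delta_R\le(C\gamma^2/m)^{\lceil R/2\rceil}.$$

The same bounds hold if $\mathcal P$ is restricted by $I_p\preceq\Sigma^*\preceq2I_p$.

The pooled risk converges to $\gamma/(m-\gamma)$, which lies between $\gamma/m$ and $4\gamma/(3m)$. Theorems 3.1 and 4.2 therefore give the following.

**Corollary 4.1.**

(i) With two rounds, the ratio of the excess risk to the pooled risk is asymptotically at least $3c\gamma/4$, for every $m\ge2$. With three rounds it is at most $C^2\gamma^3/m$. With two rounds and known $\Sigma^*$ it is at most $18\gamma^2/m$.

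(ii) Fix $\gamma$ and a non-integer $a>0$. For all sufficiently large $m$, the smallest $R$ with $\limsup\Delta_R\le m^{-a}$ equals $2\lceil a\rceil-1$. With known $\Sigma^*$, $\lceil a\rceil$ rounds suffice.

**Remark 4.2.** The condition $B=o(p^2)$ cannot be relaxed to $B=O(p^2\log p)$. That budget lets each machine transmit its sufficient statistics to polynomial precision in one round.

## 5 Discussions

The alternation of gradient rounds and preconditioning rounds is rate-optimal for Gaussian least squares with an unknown covariance. Secant updates, momentum and subquadratic sketches of the Hessians can improve at most the constant factor per round.

We have not determined that constant. The results keep $m$, $\gamma$ and $R$ fixed as $p$ grows, although $c$ and $C$ do not depend on them. The central processor holds no data in our model. If it has its own sample and uses it between rounds, as in Jordan et al. (2019), each such use counts here as a further round, and the sharp rate under the cheaper accounting is not settled by our proof. The case $n<p$ and general losses are also not covered.

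## 6 Assumptions

**Assumption 6.1** (Model). The data follow the Gaussian linear model of Section 1.1, with $(\theta^*,\Sigma^*)\in\mathcal P$.

**Assumption 6.2** (Asymptotic regime). The integers $m\ge2$ and $R\ge1$ are fixed, and $p/n\to\gamma\in(0,1/2]$.

**Assumption 6.3** (Message length). $B/(p\log p)\to\infty$ and $B/p^2\to0$.

**Remark 6.1.** The polynomial bounds in $\mathcal P$ ensure that logarithmic precision is enough. The first condition in Assumption 6.3 is used only for the upper bounds, and the second only for the lower bounds.

## Supplementary Materials

### S.1 Proof of Theorem 3.1

We first ignore rounding. Put

$$W_j=\Sigma^{*-1/2}(\nabla^2F_j)\Sigma^{*-1/2},\qquad d_t=\Sigma^{*1/2}(\hat\theta_{(t)}-\hat\theta_{ols}).$$

The joint law of these quantities does not depend on the parameters, and they are $O_L(1)$. With $V=m^{-1}\sum_jW_j^{-1}$,

$$d_{t+1}=\{I_p-(1-p/n)V\bar W\}d_t. \tag{S.1}$$

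Let $X$ be the stacked design. Given $X$, each local estimator is unbiased, and its covariance with $\hat\theta_{ols}$ is $(X^\top X)^{-1}=\operatorname{Cov}(\hat\theta_{ols}\mid X)$. Thus $d_1$ is conditionally centered and uncorrelated with $\hat\theta_{ols}$. By (S.1), so is every $d_t$. The excess risk of $\hat\theta_{(t)}$ therefore equals $\mathbb E\|d_t\|^2$. In particular,

$$\mathbb E\|d_1\|^2=\frac{p}{m(n-p-1)}-\frac p{N-p-1}\to\frac{\gamma^2(m-1)}{m(1-\gamma)(m-\gamma)}\le\frac{2\gamma^2}m. \tag{S.2}$$

Write $E_j=W_j-I_p$ and $K_j=E_j^2W_j^{-1}$, so that $W_j^{-1}=I_p-E_j+K_j$. By Lemma 2.1(i), with probability tending to one,

$$\|\bar E\|\le3\sqrt{\gamma/m},\qquad\max_j\|K_j\|\le C\gamma .$$

Also, $\tau(K_j)\to\kappa:=\gamma/(1-\gamma)$ in probability.

Given their spectra, the $K_j$ are independent and rotation invariant. By Lemma 2.1(iii), for a unit vector $x$, the average of $x^\top K_jx-\tau(K_j)$ is conditionally sub-Gaussian with variance proxy $C\max_j\|K_j\|^2/(mp)$. A union bound over a $1/4$-net of the sphere of size $9^p$ gives $\|\bar K-\kappa I_p\|\le C\gamma/\sqrt m$ with probability tending to one.

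Now

$$V\bar W=(1+\kappa)I_p+\kappa\bar E-\bar E^2+(\bar K-\kappa I_p)\bar W,\qquad(1-\gamma)(1+\kappa)=1 .$$

Hence the matrix in (S.1) has norm at most $C\gamma/\sqrt m$ with probability tending to one. The exceptional event contributes $o(1)$ to $\mathbb E\|d_k\|^2$, because $d_k=O_L(1)$. Together with (S.2), this proves (i) without rounding.

For (ii), use the one-round step $\hat\theta_{(t+1)}=\hat\theta_{(t)}-\Sigma^{*-1}\nabla F(\hat\theta_{(t)})$. Then $d_{t+1}=-\bar Ed_t$, and the same argument applies.

Finally, clip every transmitted coordinate to $[-p^\ell,p^\ell]$ and round it to a multiple of $p^{-\ell}$. Outside an event of exponentially small probability, all $W_j$ have eigenvalues in $[1/16,4]$ and all $\|\xi_j\|^2\le2n$. On this good event, uniformly over $\mathcal P$, the exact messages are polynomially bounded in $p$. Each is also an affine function of earlier messages with polynomially bounded coefficients. For a large enough constant $\ell$, the output therefore changes by at most $p^{-2}$. On the exceptional event the loss is polynomially bounded. Rounding thus increases the risk by at most $o(1)$. ∎

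### S.2 Proof of Lemma 4.1

(i) With respect to the product of Haar and Lebesgue measures, $\omega$ has density

$$\varrho\propto\prod_{j=1}^m\exp\Big\{-\frac n2\operatorname{tr}(\Sigma^{-1}H_j)-\frac{\|y_j-Z_j\theta\|^2}{2\sigma^2}\Big\}.$$

For $j\in[m]$,

$$-\partial_j^A\log\varrho=n\operatorname{tr}\{A(H_j\Sigma^{-1}-\sigma^{-2}q_j\theta^\top)\}.$$

Since $\operatorname{tr}(A^{ab}K)=(K^\top-K)_{ab}$, this gives $-\partial_j^{ab}\log\varrho=p(S_j)_{ab}$. The density is unchanged when all components are rotated together, so the formula also holds for $j=0$.

Each rotation preserves the reference measure, so $\int\partial_j^{ab}(f\varrho)=0$. This is the first identity. For the second, take $f=v_bJ_{ac}w_c$ and sum over $a,b,c$.

(ii) By (4.2) and the product rule, a polynomial vector satisfies, for each $j\in[m]_0$,

$$\partial_j^Av=\sum_hL_hAx_h+\sum_h\tau(AQ_h)x_h'. \tag{S.3}$$

Here the sums are finite, $L_h,Q_h$ are polynomial matrices, and $x_h,x'_h$ are polynomial vectors. For any matrix $K$, substituting $A=A^{ab}$ shows that the vector with $b$-th coordinate $p^{-1}\sum_a(K\partial_j^{ab}v)_a$ equals

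$$\sum_h\tau(KL_h)x_h-\frac1p\sum_h(KL_h)^\top x_h+\frac1{p^2}\sum_h(Q_h-Q_h^\top)Kx_h'. \tag{S.4}$$

For $j\in[m]$ we have $\partial_jJ=0$, and therefore

$$D_j^*v=J\mathcal C_jv,\qquad(\mathcal C_jv)_a=(S_jv)_a-\frac1p\sum_b\partial_j^{ab}v_b. \tag{S.5}$$

Since $\partial_j^{ab}=-\partial_j^{ba}$, the vector $\mathcal C_jv-S_jv$ is (S.4) with $K=I_p$. This proves (ii).

For later use, (S.3) and the bound $\|L\|_F^2\le p\|L\|^2$ also give

$$\sum_{a,b}\|\partial_j^{ab}v\|^2=O_L(p). \tag{S.6}$$

(iii) Write $\partial=\partial_{[m]_0}$. Under a simultaneous rotation, $\partial^Av=Av$ and $\partial^AJ=AJ-JA$. Direct summation gives

$$\begin{aligned}\sum_{a,b}(A^{ab}J)_{ca}v_b&=(Jv)_c-(\operatorname{tr}J)v_c,\\ \sum_{a,b}(JA^{ab})_{ca}v_b&=(1-p)(Jv)_c,\\ \sum_{a,b}J_{ca}(A^{ab}v)_b&=(1-p)(Jv)_c.\end{aligned}$$

The last two sums cancel in $\sum_{a,b}\partial^{ab}(J_{ca}v_b)$. The score matrices sum to zero, so

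$$D^*_{[m]_0}v=p^{-1}\{(\operatorname{tr}J)v-Jv\}.$$

Since $\operatorname{tr}J\in\{0,1\}$, this is $O_L(1/p)$. ∎

### S.3 Proof of Lemma 4.2

*Step 1: the likelihood of a transcript.* For a deterministic protocol, the event $\{\Pi_r=t\}$ is the intersection over $l\in[m]$ of events $\{(X_l,y_l)\in\mathcal A_{l,r}(t)\}$. Here $\mathcal A_{l,r}(t)$ is the set of local samples that produce machine $l$'s messages in $t$, given the preceding rounds of $t$. Thus

$$\mathbb P(\Pi_r=t\mid\omega)=\prod_{l=1}^m\alpha_{l,r},\qquad\alpha_{l,r}=\mathbb P_{G_l}\{(Z_l+\sqrt sG_l,y_l)\in\mathcal A_{l,r}(t)\}.$$

For fixed $t$ and $y_l$, the function $\alpha_{l,r}$ is a Gaussian convolution in $Z_l$. It is either identically zero, or smooth and positive. In the second case its logarithmic gradient is $\hat G_l/\sqrt s$, where $\hat G_l$ is the mean of $G_l$ conditioned on the event defining $\alpha_{l,r}$. Hence

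$$\partial_l^{ab}\log\alpha_{l,r}=p\,(\Gamma_{l,r})_{ab},\qquad\Gamma_{l,r}=\frac{\hat G_l^\top Z_l-Z_l^\top\hat G_l}{p\sqrt s}. \tag{S.7}$$

We evaluate $\Gamma_{l,r}$ at the realized transcript, and we set $\alpha_{l,0}=1$ and $\Gamma_{l,0}=0$.

The set $\mathcal A_{l,r}(t)$ does not involve the messages of other machines in round $r$. Therefore $\Gamma_{l,r}$ is a function of the view $\mathcal V_{l,r}$.

We claim that $\Gamma_{l,r}$ is thin. Since $\hat G_l=\mathbb E[G_l\mid\omega,\Pi_r]$, Jensen's inequality gives $\hat G_l=O_L(\sqrt p)$. Also $Z_l=O_L(\sqrt p)$, so $\Gamma_{l,r}=O_L(1)$.

Next, suppose a standard Gaussian vector conditioned on an event of probability $\alpha$ has mean $x$. Jensen's inequality applied to $\exp\langle x,\cdot\rangle$ gives $e^{\|x\|^2}\le e^{\|x\|^2/2}/\alpha$, that is, $\|x\|^2\le2\log(1/\alpha)$. The transcript takes at most $2^{mRB}$ values, so

$$\mathbb E\|\hat G_l\|_F^2\le2\,\mathbb E\log\frac1{\mathbb P(\Pi_r\mid\omega)}\le2mRB\log2=o(p^2).$$

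Thus $\|\Gamma_{l,r}\|_F/\sqrt p\to0$ in probability. This ratio is at most $\|\Gamma_{l,r}\|=O_L(1)$, so it is $o_L(1)$. The claim follows, and we conclude that

$$v\text{ hidden in round }r\quad\Longrightarrow\quad\|\Gamma_{l,r}v\|_{L^2}\to0\ \text{ for all }l\in[m]. \tag{S.8}$$

*Step 2: proof of (i).* Let $v'=D_j^*v$, which is a polynomial vector. Fix $i\in[m]$ and a thin function $P$ of $\mathcal V_{i,r+1}$. Then $K=P^\top P$ is also thin. Choose

$$\mathcal S=\{j\}\ \text{ if }i\ne j,\qquad\mathcal S=[m]_0\setminus\{j\}\ \text{ if }i=j.$$

In both cases $i\notin\mathcal S$. By Lemma 4.1(iii), $v'=\pm D_{\mathcal S}^*v+O_L(1/p)$, and so

$$\mathbb E\|Pv'\|^2=\pm\mathbb E\langle Kv',D^*_{\mathcal S}v\rangle+o(1). \tag{S.9}$$

Given $\omega$, the probability that $(\Pi_r,M_{i,r+1})$ takes a value $t$ is

$$\alpha(t)=\alpha_{i,r+1}\prod_{l\ne i}\alpha_{l,r}.$$

For fixed $t$, both $K$ and $\alpha_{i,r+1}$ depend only on $(Z_i,y_i)$. They are therefore constant along the rotations indexed by $\mathcal S$. Apply Lemma 4.1(i) to $w=\alpha(t)Kv'$, use (S.7), and sum over the finitely many values of $t$:

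$$\mathbb E\langle Kv',D_{\mathcal S}^*v\rangle=\mathbb E\langle D_{\mathcal S}(Kv'),v\rangle+\sum_{l\in\mathcal S\setminus\{0\}}\mathbb E\langle JKv',\Gamma_{l,r}v\rangle. \tag{S.10}$$

In the first term on the right, $K$ is not differentiated. Before summation every term carries the weight $\alpha(t)$, so integrability follows from the $O_L$ bounds.

The sum over $l$ tends to zero by (S.8) and the Cauchy–Schwarz inequality. By (S.4), applied to $v'$ with the matrix $JK$,

$$D_{\mathcal S}(Kv')=\sum_h\tau(JKL_h)x_h+O_L(1/p).$$

This is $o_L(1)$, since $|\tau(JKL_h)|\le\|L_h\|\,\|K\|_F/\sqrt p$. Hence (S.10) tends to zero, and (S.9) proves (i).

*Step 3: proof of (ii).* For each transcript $t$, take $f=\mathbb P(\Pi_R=t\mid\omega)\,\tilde\theta_a(t)\,v_b$. The score matrices sum to zero, so $\mathbb E[\partial_{[m]_0}^{ab}f]=0$. Sum this identity over $t,a,b$. Using (S.7) and $\sum_b(A^{ab}v)_b=(1-p)v_a$, we obtain

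$$(1-1/p)\,\mathbb E\langle\tilde\theta,v\rangle=\sum_{l=1}^m\mathbb E\langle\tilde\theta,\Gamma_{l,R}v\rangle .$$

The right side tends to zero by (S.8). ∎

### S.4 Proof of Lemma 4.3

Let $\delta_j^{ab}f=(S_j)_{ab}f-p^{-1}\partial_j^{ab}f$. By Lemma 4.1(i), $\delta_j^{ab}$ is the adjoint of $p^{-1}\partial_j^{ab}$. By (S.5), $(\mathcal C_jv)_a=\sum_b\delta_j^{ab}v_b$. For polynomial vectors $v,w$ and $i,j\in[m]$,

$$\mathbb E\langle\mathcal C_iv,\mathcal C_jw\rangle=\frac1p\sum_{a,b,c}\mathbb E[w_c\,\partial_j^{ac}\delta_i^{ab}v_b].$$

Commute the two operators and integrate by parts once more:

$$\begin{aligned}\mathbb E\langle\mathcal C_iv,\mathcal C_jw\rangle={}&\frac1{p^2}\sum_{a,b,c}\mathbb E\big[(\partial_i^{ab}w_c)(\partial_j^{ac}v_b)\big]+\frac1p\sum_{a,b,c}\mathbb E\big[w_c\,(\partial_j^{ac}S_i)_{ab}\,v_b\big]\\&-\frac1{p^2}\sum_{a,b,c}\mathbb E\big[w_c\,[\partial_j^{ac},\partial_i^{ab}]v_b\big].\end{aligned} \tag{S.11}$$

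The first term is $O(1/p)$ by (S.6) and the Cauchy–Schwarz inequality. If $i\neq j$, then $S_i$ does not depend on $Z_j$ and the two derivatives commute. Thus

$$\mathbb E\langle\mathcal C_iv,\mathcal C_jw\rangle\to0\qquad(i\ne j). \tag{S.12}$$

Now let $i=j$ and $w=v$. We have

$$[\partial_j^A,\partial_j^{A'}]=-\partial_j^{[A,A']},\qquad\sum_a[A^{ac},A^{ab}]=(p-2)A^{bc}.$$

The third term of (S.11), including its sign, is therefore

$$\frac{p-2}{p^2}\sum_{b,c}\mathbb E[w_c\,\partial_j^{bc}v_b]=(1-2/p)\,\mathbb E\langle\mathcal C_jv,v\rangle .$$

The second term is $\mathbb E\langle v,\Lambda v\rangle$, where $\Lambda_{cb}=p^{-1}\sum_a(\partial_j^{ac}S_j)_{ab}$. By (4.2),

$$\partial_j^AS_j=\frac np\sum_hL_hAL'_h.$$

The number of terms is an absolute constant. Each $L_h$ and $L_h'$ is a signed product of absolutely bounded length, formed from $\Sigma^{-1}$, $H_j$, $\sigma^{-2}$ and outer products of $\theta$ and $g_j$. Substitution gives

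$$\Lambda=\frac np\sum_h\big\{\tau(L_h)L_h'-p^{-1}L_h^\top L_h'\big\}.$$

We have $\|\Sigma^{-1}\|\le4/3$, $\sigma^{-2}\le7/5$ and $\|\theta\|\le8/7$. With probability tending to one, $\|H_j\|\le8$ and $\|g_j\|\le8$. On this event $\|\Lambda\|\le C/\gamma$. The complementary event contributes $o(1)$, since $\Lambda$ and $v$ are $O_L(1)$. Consequently,

$$\|\mathcal C_jv\|_{L^2}^2\le\frac C\gamma\|v\|_{L^2}^2+\|\mathcal C_jv\|_{L^2}\|v\|_{L^2}+o(1).$$

Since $\gamma\le1/2$, there is an absolute constant $C_0$ such that

$$\|\mathcal C_jv\|_{L^2}^2\le\frac{C_0}\gamma\|v\|_{L^2}^2+o(1). \tag{S.13}$$

The matrix $J$ is orthogonal, and $Tv=J\sum_j\mathcal C_j(J\mathcal C_jv)$. By (S.12) and two applications of (S.13),

$$\|Tv\|_{L^2}^2=\sum_{j=1}^m\|\mathcal C_j(J\mathcal C_jv)\|_{L^2}^2+o(1)\le\frac{mC_0^2}{\gamma^2}\|v\|_{L^2}^2+o(1).\qquad∎$$

### S.5 Proof of Lemma 4.4

Put $r_j=g_j-H_j\vartheta$. Almost surely every $Z_l$ has full column rank, so $\vartheta$ and $r_j$ are smooth along the rotations. Both are $O_L(1)$, as is $\bar H^{-1}$. Differentiating $\bar H\vartheta=\bar g$ gives

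$$\begin{aligned}\partial_j^A\vartheta&=m^{-1}\bar H^{-1}(Ar_j+H_jA\vartheta),\\ \partial_j^Ar_j&=(I_p-m^{-1}H_j\bar H^{-1})(Ar_j+H_jA\vartheta).\end{aligned}$$

These derivatives have the form (S.3) with $O_L(1)$ coefficients. The algebraic identity (S.4) with $K=J$ yields

$$\begin{aligned}D_j\vartheta&=m^{-1}\tau(J\bar H^{-1})\,r_j+m^{-1}\tau(J\bar H^{-1}H_j)\,\vartheta+O_L(1/p),\\D_jr_j&=\tau(J-m^{-1}JH_j\bar H^{-1})\,r_j+\tau\{J(H_j-m^{-1}H_j\bar H^{-1}H_j)\}\,\vartheta+O_L(1/p).\end{aligned}$$

Write $H_l=\Sigma^{1/2}W_l\Sigma^{1/2}$. The family $(W_l)$ is jointly rotation invariant and independent of $U$, and $J$ commutes with $\Sigma$. Lemma 2.1(iii) therefore gives, up to $o_L(1)$ terms,

$$\begin{aligned}\tau(J\bar H^{-1}H_j)=\tau(JH_j\bar H^{-1})&=\tau(J)\,\tau(\bar W^{-1}W_j),\\ \tau(J\bar H^{-1})&=\tau(J\Sigma^{-1})\,\tau(\bar W^{-1}),\\ \tau\{J(H_j-m^{-1}H_j\bar H^{-1}H_j)\}&=\tau(J\Sigma)\,\tau(W_j-m^{-1}W_j\bar W^{-1}W_j).\end{aligned}$$

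The deterministic factors satisfy

$$\tau(J)\to0,\qquad\tau(J\Sigma)\to\frac12,\qquad\tau(J\Sigma^{-1})\to-\frac1{2(2-s)(1-s)}.$$

Also $\tau(\bar W^{-1})\to(1-\gamma/m)^{-1}$. Finally,

$$W_j-m^{-1}W_j\bar W^{-1}W_j=m\bar W^{1/2}(Y_j-Y_j^2)\bar W^{1/2}.$$

By Lemma 2.1(ii) and (iii), the normalized trace of this matrix tends to $(1-1/m)(1-\gamma/m)$ in probability. Hence

$$D_j\vartheta=\frac{\mu_1}mr_j+o_L(1),\qquad D_jr_j=\mu_2\vartheta+o_L(1),$$

where

$$\mu_1=-\frac{1}{2(2-s)(1-s)(1-\gamma/m)},\qquad\mu_2=\frac{(1-1/m)(1-\gamma/m)}2.$$

Two applications of Lemma 4.1(i) give

$$\mathbb E\langle\vartheta,(D_j^*)^2v\rangle=\frac{\mu_1}m\mathbb E\langle r_j,D_j^*v\rangle+o(1)=\frac{\mu_1\mu_2}m\mathbb E\langle\vartheta,v\rangle+o(1).$$

Sum over $j$ and note that $\mu_1\mu_2=\mu$. ∎

### S.6 Proof of Theorem 4.1

For each $p$, we can fix the random seeds without increasing the expected error, so we take the protocol to be deterministic. Adding an idle round if necessary, let $R=2k$. Pass to a subsequence that attains the lower limit. We may assume that $\tilde\theta$ is bounded in $L^2$ along it, since otherwise the limit is infinite.

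Fix $s\in(0,1/4]$. Sums of hidden vectors are hidden, so Lemma 4.2(i) shows that $v_k=T^k\theta$ is hidden in round $2k$. By Lemma 4.2(ii), $\mathbb E\langle\tilde\theta,v_k\rangle\to0$.

The norm $\|\theta\|=2/(2-s)\geq1$ is deterministic, and $\mathbb E\langle\vartheta,\theta\rangle=\|\theta\|^2$ by unbiasedness. Lemmas 4.4 and 4.3 give

$$|\mathbb E\langle\vartheta-\tilde\theta,v_k\rangle|\ge16^{-k}\|\theta\|^2-o(1),\qquad\|v_k\|_{L^2}\le\Big(\frac{C_0\sqrt m}\gamma\Big)^k\|\theta\|+o(1).$$

By the Cauchy–Schwarz inequality,

$$\liminf\|\tilde\theta-\vartheta\|_{L^2}\ge\Big(\frac{\gamma}{16C_0\sqrt m}\Big)^k. \tag{S.14}$$

It remains to compare $\vartheta$ with $\hat\theta_{ols}$. For the stacked data,

$$\hat\theta_{ols}-\vartheta=(X^\top X)^{-1}\{\sqrt s\,G^\top y-(X^\top X-Z^\top Z)\vartheta\},$$

and $\|X^\top X-Z^\top Z\|\le\sqrt s\,\|G\|(\|X\|+\|Z\|)$. The moment bounds of Lemma 2.1(i) are uniform in $s\le1/4$. Hence $\limsup\|\hat\theta_{ols}-\vartheta\|_{L^2}$ is at most $\sqrt s$ times a constant independent of $s$.

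The quantity $\|\tilde\theta-\hat\theta_{ols}\|_{L^2}$ does not depend on $s$. Combining the last bound with (S.14) and letting $s\downarrow0$ proves the theorem with $c=(16C_0)^{-2}$. ∎

### S.7 Proof of Theorem 4.2

The upper bound is Theorem 3.1(i). For the lower bound it suffices to treat the subclass with $I_p\preceq\Sigma^*\preceq2I_p$. On this subclass, replacing $\tilde\theta$ by $0$ whenever $\|\tilde\theta\|>4p$ does not increase the loss. So assume $\|\tilde\theta\|\le4p$.

Draw $\Sigma^*$ as in (4.1), and take $\theta^*=Ue_1+\zeta$ with an independent $\zeta\sim N(0,I_p)$. The event $\|\theta^*\|>p$ has exponentially small probability, and the loss has polynomially bounded moments. Hence the maximal risk is at least the risk under this prior, minus $o(1)$.

Given $U$ and the data, the mean of $\theta^*$ is

$$\theta^\circ=(X^\top X+I_p)^{-1}(X^\top y+Ue_1).$$

It satisfies

$$\theta^\circ-\hat\theta_{ols}=(X^\top X+I_p)^{-1}(Ue_1-\hat\theta_{ols})=O_L(p^{-1/2}).$$

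Since $\Sigma^*$ is a function of $U$,

$$\mathbb E\|\tilde\theta-\theta^*\|^2_{\Sigma^*}=\mathbb E\|\theta^\circ-\theta^*\|_{\Sigma^*}^2+\mathbb E\|\tilde\theta-\theta^\circ\|^2_{\Sigma^*}.$$

The first term is $p/(N-p-1)+o(1)$. Because $\Sigma^*\succeq I_p$, the lower limit of the second term is at least $\liminf\mathbb E\|\tilde\theta-\hat\theta_{ols}\|^2$.

To bound this quantity, consider data drawn from the prior (4.1) and the following protocol. Draw $\zeta$ publicly, replace each $y_j$ by $y_j+X_j\zeta$, run the given protocol, and subtract $\zeta$ from its output. Least squares is translation equivariant, so the new protocol has the same expected squared distance to its pooled estimator. It uses the same rounds and message lengths, and Theorem 4.1 completes the proof. ∎
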